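\documentclass{article}
\usepackage[a4paper, margin=3cm, bottom=4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\JJ}{\mathcal{J}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{In one free variable, the entropy power conjecture holds\\ exactly up to order three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle the analogues of the entropy power, McKean and Gaussian completely monotone conjectures for the free entropy of one self-adjoint variable along the semicircular flow.
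All three hold up to order three for every law with a finite logarithmic moment (a finite variance, for McKean's).
Each fails at every higher order for every finitely supported law other than a point mass.
We also determine, up to its boundary, the set of all possible values of the first $M$ time-derivatives of the free entropy: it is cut out by two explicit inequalities on the first three.
For compactly supported laws of finite free entropy, the signs up to order three persist under any compactly supported unimodal or freely infinitely divisible noise.
\end{abstract}
\vspace{1em}

We begin by stating the three conjectures surveyed in \cite{Led22} in the setting of free probability.
Throughout, $\mu$ is a probability measure on $\RR$ with $\int\log(1+|x|)\,d\mu<\infty$, and $\mu_t=\mu\boxplus\gamma_t$ is its free convolution with the centered semicircle law of variance $t$.
For $t>0$, the measure $\mu_t$ has a bounded continuous density $p_t$. Set
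\begin{equation*}
\chi(\mu)=\iint\log|x-x'|\,d\mu(x)\,d\mu(x'),
\qquad
\Phi(t)=\frac{4\pi^2}{3}\int p_t^3,
\qquad
N(t)=e^{2\chi(\mu_t)} .
\end{equation*}
Up to normalization, these are Voiculescu's free entropy, free Fisher information and free entropy power \cite{Voi93,Voi98}.
They are linked by the free de Bruijn identity $N'/N=\Phi$, and $\Phi(t)=1/t$ when $\mu$ is a point mass.
The flow $\mu_t$ describes the spectrum of a large Hermitian matrix under the ordinary heat flow on its entries, and $t-t^2\Phi(t)$ is the formula for the asymptotic minimal error in denoising a rotation-invariant matrix \cite{PBM24}.

At order $m\geq1$, the conjectures read as follows.
\begin{itemize}
\item The entropy power conjecture (after \cite{Tos15}):
\begin{equation}\label{eq:EP}\tag{EP}
\forall t>0,~ (-1)^{m-1}N^{(m)}(t)\geq0 .
\end{equation}
\item The McKean conjecture (after \cite{McK66}), for $\mu$ of finite variance $\sigma^2$:
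\begin{equation}\label{eq:McK}\tag{McK}
\forall t>0,~ (-1)^{m-1}\Phi^{(m-1)}(t)\geq\frac{(m-1)!}{(\sigma^2+t)^m} .
\end{equation}
\item The Gaussian completely monotone conjecture (after \cite{CG15}):
\begin{equation}\label{eq:GCM}\tag{GCM}
\forall t>0,~ (-1)^{m-1}\Phi^{(m-1)}(t)\geq0 .
\end{equation}
\end{itemize}
For the classical heat flow, \eqref{eq:EP} is known for $m\leq2$ \cite{Cos85}, and \eqref{eq:GCM} for $m\leq4$ on the line \cite{CG15}.
Toscani \cite{Tos15} obtained \eqref{eq:EP} at order three for log-concave laws, by showing that the reciprocal of their Fisher information is concave in time.
Gu and Sellke \cite{GS26} disproved \eqref{eq:GCM} at order five on the line, and further counterexamples are in \cite{ZFGW26a,ZFGW26b}.
Wang \cite{Wan24} derived \eqref{eq:McK} from \eqref{eq:EP}. His argument uses only the relation $N'/N=\Phi$ to show that, at any given time,
\begin{equation}\label{eq:wang}
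(-1)^{m-1}N^{(m)}\geq0~~\text{for all } m\leq M
\quad\Longrightarrow\quad
(-1)^{m-1}\Phi^{(m-1)}\geq(m-1)!\,\Phi^m~~\text{for all } m\leq M,
\end{equation}
so it applies here too.

In the free setting, the orders $m\leq2$ follow from the free Stam and Cram\'er--Rao inequalities \cite{Voi98}.
We know of two earlier indications about higher orders.
First, $p_t$ solves an Euler system with negative pressure (see \cite{Gui04}), and integrals of powers of the density are convex in time along smooth solutions of such systems \cite{GoS18}.
Second, for the symmetric two-point law, numerical computations in \cite{PBM24} point to a weak singularity of $\Phi$ when the two components of the support merge.

This note decides the three free conjectures at every order.
They hold for $m\leq3$, with no log-concavity assumption (Theorem~\ref{thm:three}), and they fail for each $m\geq4$ (Theorem~\ref{thm:four}).
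Boundary cases aside, the two inequalities of Theorem~\ref{thm:three} are the only constraints on the derivatives (Theorem~\ref{thm:jets}).
Finally, the signs up to order three are not specific to semicircular noise (Theorem~\ref{thm:noise}).
We treat one variable only, and make no new claim about the classical conjectures.

\begin{theorem}\label{thm:three}
For every $\mu$ with a finite logarithmic moment, $t\mapsto\chi(\mu_t)$ is of class $C^3$ on $(0,\infty)$, and
\begin{equation}\label{eq:two}
(1/\Phi)'\geq1,\qquad\qquad (1/\Phi)''\leq0 .
\end{equation}
Consequently \eqref{eq:EP} and \eqref{eq:GCM} hold for $m\leq3$, and so does \eqref{eq:McK} if $\mu$ has finite variance.
\end{theorem}

The proofs use the following notation.
Let $G(\omega)=\int(\omega-x)^{-1}d\mu(x)$ be the Cauchy transform of $\mu$. For $\omega=\xi+i\eta\in\CC$, let
\[
Q_k(\omega)=\int\frac{d\mu(x)}{|\omega-x|^{2k}}\in(0,\infty],
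\qquad \tau=\frac1{Q_1},
\qquad V=-\Im G=\eta\,Q_1 .
\]
On the upper half-plane $\CC^+$ we have
\begin{equation}\label{eq:elem}
\frac{\partial\tau}{\partial(\eta^2)}=\frac{Q_2}{Q_1^2}\geq1,
\qquad \tau\geq\eta^2,
\qquad |G'|\leq Q_1 .
\end{equation}
Hence $\Omega_t=\{\omega\in\CC^+:\tau(\omega)>t\}$ is the region above the graph of a function $h_t:\RR\to[0,\sqrt t]$, and $h_t(\xi)$ is continuous and nondecreasing in $t$.
Biane \cite{Bia97} proved that $H_t(\omega)=\omega+tG(\omega)$ maps $\Omega_t$ conformally onto $\CC^+$ and extends to a homeomorphism of the closures.
He also proved that the Cauchy transform $G_t$ of $\mu_t$ is continuous up to $\RR$ and satisfies
\begin{equation}\label{eq:biane}
G_t\circ H_t=G~~\text{on }\Omega_t,\qquad |G_t|\leq t^{-1/2}.
\end{equation}
We write $G_t(x+iy)=u-iv$, so that $v=\pi p_t$ on $\RR$.
Since $p_t\in L^3$, the function $G_t^3$ lies in the Hardy space $H^1$ and has integral zero over $\RR$. Taking imaginary parts gives the well-known identity
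\begin{equation}\label{eq:cubic}
\int_\RR u^2v=\frac13\int_\RR v^3,
\qquad\text{whence}\qquad
\Phi(t)=\frac4{3\pi}\int_\RR v^3=\int|G_t|^2\,d\mu_t\leq\frac1t .
\end{equation}
Since $v$ is harmonic, the functions $A_k(y)=\int v(x+iy)^k\,dx$, for $k=3,4$, satisfy
\begin{equation}\label{eq:HS}
A_k''(y)=k(k-1)\int\big(v^{k-2}|G_t'|^2\big)(x+iy)\,dx\quad(y>0),\qquad A_k(+\infty)=0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The regularity is part of Lemma~\ref{lm:rep} below.

To show that $1/\Phi$ is concave, convolve $\mu$ with the Cauchy law of scale $\varepsilon>0$.
Free and classical convolution with a Cauchy law coincide, so this replaces $G_t$ by $G_t(\cdot+i\varepsilon)$.
As $\varepsilon\to0$, the new function $\Phi$ converges pointwise to the old one, because Poisson integrals converge in $L^3$.
Concavity passes to pointwise limits.
We may therefore assume that $v>0$ on $\RR$, and that $G_t$ and each of its derivatives are bounded up to $\RR$ and uniformly square integrable on horizontal lines.

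Let $I=\int_\RR v^3$ and $J=\int_\RR v^3u_x$.
Since $u_x=-v_y$, equation \eqref{eq:HS} gives $12\iint_{\CC^+}v^2|G_t'|^2=-A_4'(0)=4J$.
By Lemma~\ref{lm:rep},
\[
\Phi=\frac{4I}{3\pi},\qquad
\Phi'=-\frac{8J}{3\pi},\qquad
\Phi''=\frac8\pi\int_\RR v^3(u_x^2+v_x^2).
\]
An integration by parts gives a second expression, $J=-3\int_\RR uv^2v_x$.
We apply the Cauchy--Schwarz inequality to both expressions, and use \eqref{eq:cubic}:
\[
J^2\leq I\int_\RR v^3u_x^2,
\qquad\qquad
J^2\leq9\int_\RR u^2v\int_\RR v^3v_x^2=3I\int_\RR v^3v_x^2 .
\]
Thus $\Phi\Phi''\geq\frac{32}{3\pi^2}\cdot\frac43J^2=2(\Phi')^2$, which says that $1/\Phi$ is concave.

Return to a general $\mu$.
By \eqref{eq:cubic}, the concave function $1/\Phi$ is at least $t$ on all of $(0,\infty)$, so its slope is at least $1$ everywhere. This proves \eqref{eq:two}.
With $S=-\Phi'$, these inequalities read $S\geq\Phi^2$ and $\Phi\Phi''\geq2S^2$. Therefore
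\[
\frac{N'}N=\Phi>0,\qquad
\frac{N''}N=\Phi^2-S\leq0,\qquad
\frac{N'''}N=\Phi''-3\Phi S+\Phi^3\geq\frac{(2S-\Phi^2)(S-\Phi^2)}{\Phi}\geq0 .
\]
This is \eqref{eq:EP} for $m\leq3$, and \eqref{eq:wang} gives \eqref{eq:GCM}.
It also gives \eqref{eq:McK}, by the free Cram\'er--Rao inequality $\Phi(t)\geq1/(\sigma^2+t)$.
(That inequality needs no assumption on the support: integrate $p_t^3\geq q^3+3q^2(p_t-q)$, where $q$ is the semicircle density with the same mean and variance as $p_t$.)
\end{proof}

\begin{lemma}\label{lm:rep}
The function $\Phi$ is $C^2$ on $(0,\infty)$, and $\frac{d}{dt}\chi(\mu_t)=\frac12\Phi(t)$.
With $g=Q_1^4|G'|^2/(2Q_2)$,
\begin{align}
\Phi'(t)&=-\frac8\pi\iint_{\Omega_t}V^2|G'|^2=-\frac8\pi\iint_{\CC^+}v^2|G_t'|^2,\label{eq:d1}\\
\Phi''(t)&=\frac8\pi\int_{\{h_t>0\}}h_t(\xi)\,g\big(\xi+ih_t(\xi)\big)\,d\xi
=\frac8\pi\int_{\{p_t>0\}}v^3|G_t'|^2\,dx .\label{eq:d2}
\end{align}
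\end{lemma}

\begin{proof}
By \eqref{eq:HS} we have the Hardy--Stein identity $\int_\RR v^3=\int_0^\infty yA_3''(y)\,dy=6\iint_{\CC^+}y\,v\,|G_t'|^2$.
Substitute $x+iy=H_t(\omega)$. Then $v=V$ and $y=\eta-tV=(\tau-t)V$, so
\[
\Phi(t)=\frac8\pi\iint_{\CC^+}(\tau-t)_+\,V^2|G'|^2\,d\xi\,d\eta .
\]
Time now appears only in the factor $(\tau-t)_+$.
For fixed $\xi$, take $s=\tau$ as the variable in place of $\eta$.
By \eqref{eq:elem}, $V^2|G'|^2/\partial_\eta\tau=\eta g$, and hence
\[
\Phi(t)=\int_t^\infty(s-t)\,T(s)\,ds,
\]
where $T(t)$ denotes the middle expression in \eqref{eq:d2}.

We check that $T$ is continuous.
By \eqref{eq:elem}, $g\leq Q_1^4/2$, so the integrand of $T(t)$ is at most $h_t(\xi)/(2t^4)$.
In particular, when extended by zero where $h_t(\xi)=0$, it is continuous in $t$.
As $h_t$ increases with $t$, dominated convergence applies once we know that $h_t\in L^1(\RR)$.
Let $e(\xi)=(1+|\xi|)^{-2}$. Since $tQ_1\geq1$ below the graph of $h_t$,
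\[
\int(h_t-e)_+\,d\xi
\leq t\int d\mu(x)\iint_{e(\xi)<\eta<\sqrt t}\frac{d\xi\,d\eta}{(\xi-x)^2+\eta^2}
\leq C_t\int\log(2+|x|)\,d\mu(x)<\infty .
\]
Here the region $|\xi-x|>1$ contributes at most $2\sqrt t$ to the inner integral, and the rest contributes at most $\pi\log_+\big(\sqrt t\,(2+|x|)^2\big)$.

So $\Phi$ is $C^2$, with $\Phi''=T$ and $\Phi'=-\int_t^\infty T$. Undoing the two changes of variables gives \eqref{eq:d1}.
Where $h_t>0$, the graph of $h_t$ is a smooth curve on which $\Re H_t'=1-t\,\partial_\eta V=V\partial_\eta\tau>0$.
Along it $x=H_t(\omega)$ is real, so $d\xi=\Re(1/H_t')\,dx$.
Since $G_t'\circ H_t=G'/H_t'$, we get $V^2|G'|^2\,d\xi/\partial_\eta\tau=v^3|G_t'|^2\,dx$, which completes \eqref{eq:d2}.

It remains to verify de Bruijn's identity under our moment assumption.
The measure $\mu_t$ has a finite logarithmic moment, since it is the law of a bounded perturbation of a variable of law $\mu$.
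Let $L_t(z)=\int\log(z-x)\,d\mu_t(x)$ for $z\in\CC^+$.
By \eqref{eq:biane}, $\partial_tG_t=-G_tG_t'$.
Hence $L_t-L_s=-\frac12\int_s^tG_r^2\,dr$, as both sides have the same derivative in $z$ and vanish at $i\infty$.
The function $\chi_\varepsilon(t)=\iint\log|x-x'+i\varepsilon|\,d\mu_t\,d\mu_t$ satisfies
\[
\chi_\varepsilon(t)-\chi_\varepsilon(s)=\Re\int(L_t-L_s)(x+i\varepsilon)\,d(\mu_t+\mu_s)(x),
\quad\text{so}\quad
\chi_\varepsilon'(t)=-\Re\int G_t(x+i\varepsilon)^2\,d\mu_t(x).
\]
This derivative is bounded by $1/t$, and by \eqref{eq:cubic} it tends to $\frac1\pi\int_\RR(v^2-u^2)v=\frac12\Phi(t)$ as $\varepsilon\to0$.
Since $\chi_\varepsilon(t)\downarrow\chi(\mu_t)>-\infty$, the identity follows by integrating in $t$.
\end{proof}

\bigskip
We turn to higher orders, where the derivatives need not exist at all times.
Call the pair $(\mu,t)$ \emph{regular} if $\mu$ has compact support, $\tau$ vanishes on this support, and $\nabla\tau\neq0$ on $\Gamma_t=\{\omega\in\CC:\tau(\omega)=t\}$.
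In that case $\tau$ is continuous on $\CC$, since it is upper semicontinuous, and it is smooth off the support.
Moreover $\tau(\omega)\geq\operatorname{dist}(\omega,\operatorname{supp}\mu)^2$.
So $\Gamma_t$ is a finite union of smooth closed curves, and it is symmetric about $\RR$.
Orienting these curves clockwise, we can rewrite \eqref{eq:cubic} as
\begin{equation}\label{eq:contour}
\Phi(t)=\frac2{3\pi}\oint_{\Gamma_t}V^3\,d(\Re H_t).
\end{equation}
By the implicit function theorem, $\Phi$ is then $C^\infty$ near $t$.

\begin{theorem}\label{thm:four}
Let $\mu$ be finitely supported, with at least two atoms.
There is $t_c>0$ such that $(\mu,t)$ is regular for all $t>t_c$, and
\begin{equation}\label{eq:blow}
\lim_{t\downarrow t_c}\frac{\Phi''(t)-\Phi''(t_c)}{t-t_c}=+\infty .
\end{equation}
For every $m\geq4$, each of \eqref{eq:EP}, \eqref{eq:McK} and \eqref{eq:GCM} fails at order $m$ at some time $t>t_c$.
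\end{theorem}

\begin{proof}
By \eqref{eq:elem}, $\tau$ has no critical point off the real axis.
On the real axis, $Q_1$ has a positive second derivative and blows up at the atoms.
It has exactly one critical point between any two consecutive atoms, and none elsewhere.
Let $\xi_0$ be one of these points at which $\tau$ is largest, and let $t_c=\tau(\xi_0)$.
Then $(\mu,t)$ is regular for $t>t_c$.

Let $t_c<t<t_c+1$ and write $g_t(\xi)=g(\xi+ih_t(\xi))$.
The increment of the first integrand in \eqref{eq:d2} is
\[
h_tg_t-h_{t_c}g_{t_c}=(h_t-h_{t_c})\,g_t+h_{t_c}\,(g_t-g_{t_c}).
\]
The function $g$ is rational in $(\xi,\eta^2)$, with no pole on the compact set $\{t_c\leq\tau\leq t_c+1\}$.
Also $h_t^2-h_{t_c}^2\leq t-t_c$ by \eqref{eq:elem}.
So the integral of the second term is $O(t-t_c)$.

The first term is nonnegative.
The restriction of $\tau$ to $\RR$ has a strict local maximum at $\xi_0$. Hence, for $\xi\neq\xi_0$ close to $\xi_0$,
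\[
0<h_{t_c}(\xi)^2\leq t_c-\tau(\xi)\leq C(\xi-\xi_0)^2,
\qquad
\partial_th_t(\xi)\Big|_{t=t_c}=\frac{Q_1^2}{2\eta\,Q_2}\bigg|_{\eta=h_{t_c}(\xi)}\geq\frac c{|\xi-\xi_0|}
\]
with $c>0$. Furthermore $g(\xi_0)>0$, because $G'(\xi_0)=-Q_1(\xi_0)\neq0$.
As $1/|\xi-\xi_0|$ is not integrable, Fatou's lemma gives \eqref{eq:blow}.

By the mean value theorem, $\Phi'''>0$ somewhere in $(t_c,\infty)$, so \eqref{eq:GCM} fails there at order four.
By Theorem~\ref{thm:three} and \eqref{eq:wang}, so does \eqref{eq:EP}.

To pass to higher orders, let $f$ be smooth and bounded on $(t_c,\infty)$, and suppose that $(-1)^kf^{(k)}\geq0$ there for some $k\geq2$.
Then $(-1)^{k-1}f^{(k-1)}$ is nonincreasing.
Its limit at infinity must be $0$ since $f$ is bounded, so it is nonnegative.
Apply this repeatedly to $f=\Phi$ and to $f=N'$, which are positive and nonincreasing by Theorem~\ref{thm:three}.
If \eqref{eq:GCM} or \eqref{eq:EP} held on $(t_c,\infty)$ at some order $m>4$, it would hold there at order four, a contradiction.
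Finally, \eqref{eq:McK} fails wherever \eqref{eq:GCM} does.
\end{proof}

\begin{remark}
For $\mu=\frac12(\delta_{-1}+\delta_1)$, the example studied numerically in \cite{PBM24}, we have $t_c=1$ and the singularity can be computed.
Put $q=1+|\omega|^2$, $q_\pm=\frac12\big(4+t\pm\sqrt{t^2+8t}\big)$ and $P=2q^2-(4+t)q+4$.
On $\Gamma_t$ one has $4\xi^2=q(q-t)$, $4\eta^2=(q_+-q)(q-q_-)$ and $|G'|^2=P/(tq)^2$.
In the first quadrant $d\xi\,d\eta=q\,dq\,dt/(16\xi\eta)$. So \eqref{eq:d1} gives, for $t>1$,
\[
\Phi''(t)=\frac1{\pi t^4}\int_t^{q_+}\frac{P}{q^{3/2}}\sqrt{\frac{(q_+-q)(q-q_-)}{q-t}}\,dq
=\int_0^1f(t,s)\sqrt{\frac{(1-s)(s+\delta(t))}{s}}\,ds .
\]
Here $q=t+(q_+-t)s$, the function $f$ is smooth with $f(1,0)=3\sqrt3/\pi$, and $\delta=(t-q_-)/(q_+-t)$ satisfies $\delta(1)=0$ and $\delta'(1)=4/9$.
Differentiating, we find $\Phi'''(t)=\frac2{\sqrt3\,\pi}\log\frac1{t-1}+O(1)$ as $t\downarrow1$.
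\end{remark}

\bigskip
One could still hope for weaker inequalities at orders $m\geq4$, for instance a lower bound on the $m$-th signed derivative in terms of the previous ones. The next result rules this out.
Fix $M\geq3$ and, when the derivatives exist, let
\[
a(\mu,t)=\big((-1)^{m-1}\Phi^{(m-1)}(t)\big)_{1\leq m\leq M}\in\RR^M .
\]
By Theorem~\ref{thm:three}, every such vector satisfies $a_1>0$, $a_2\geq a_1^2$ and $a_1a_3\geq2a_2^2$.

\begin{theorem}\label{thm:jets}
Let $a\in\RR^M$ satisfy
\begin{equation}\label{eq:open}
a_1>0,\qquad a_2>a_1^2,\qquad a_1a_3>2a_2^2,
\end{equation}
with $a_4,\dots,a_M$ arbitrary. Then $a=a(\mu,t)$ for some regular pair $(\mu,t)$.
\end{theorem}

\begin{proof}
Let $\JJ\subset\RR^M$ be the set of vectors $a(\mu,t)$ given by regular pairs.
Rescaling space by $\lambda^{-1/2}$ and time by $\lambda^{-1}$ shows that $\JJ$ is stable under $D_\lambda b=(\lambda^mb_m)_{m\leq M}$, for all $\lambda>0$.
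It contains the vectors $s^\lambda=a(\delta_0,1/\lambda)=((m-1)!\,\lambda^m)_{m\leq M}$, whose coordinates are positive, and $s^1,\dots,s^M$ form a basis of $\RR^M$ (Vandermonde).
By Theorem~\ref{thm:four}, for each $4\leq m\leq M$ it also contains a vector whose $m$-th coordinate is negative.

Choose $\delta>0$ so small that $a'=a-\delta\sum_{j=1}^Ms^j$ still satisfies \eqref{eq:open}, and that
\[
w+M\sqrt{2\delta}<1,\qquad\text{where } w=a_1'/\sqrt{a_2'} .
\]
We claim that for every $\varepsilon>0$ there is a finite sum $b=\sum_kc_kb^k$, with $c_k>0$ and $b^k\in\JJ$, such that
\begin{equation}\label{eq:claim}
|b-a'|<\varepsilon,\qquad\sum\nolimits_k\sqrt{c_k}<w+\varepsilon .
\end{equation}
Start with the term $w^2s^\lambda$, where $\lambda=a_2'/a_1'$.
Its first two coordinates are $a_1'$ and $a_2'$, and its third is $2(a_2')^2/a_1'<a_3'$.
Then correct the coordinates $m=3,\dots,M$ in turn.
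At step $m$, let $r$ be the $m$-th coordinate of $a'$ minus that of the current sum.
If $r\neq0$, pick $\tilde b\in\JJ$ such that $\tilde b_m$ has the sign of $r$; this is possible for $m=3$ too, since then $r>0$.
Add the term $c\,D_\lambda\tilde b$ with $c=r/(\lambda^m\tilde b_m)$.
This makes the $m$-th coordinate exact and changes the earlier ones by $O(1/\lambda)$, and $c\to0$ as $\lambda\to\infty$.
Taking $\lambda$ large enough at each step proves the claim.

Let $B$ be a closed ball centered at $a$, of radius $\rho$ so small that each $z\in B$ can be written as $z=a'+\sum_jd_j(z)s^j$ with all $d_j(z)\in[\delta/2,2\delta]$.
Take $\varepsilon<\min(\rho/2,\,1-w-M\sqrt{2\delta})$ and $b$ as in \eqref{eq:claim}.
In the sum $b+\sum_jd_j(z)s^j$, the square roots of the coefficients add up to less than $1$.
So Lemma~\ref{lm:glue} below provides a continuous map $A:B\to\JJ$ such that $A(z)$ is within $\varepsilon$ of this sum.
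Then $|A(z)-z|<2\varepsilon<\rho$, and $z\mapsto a+z-A(z)$ maps $B$ into itself.
By Brouwer's theorem it has a fixed point, at which $a=A(z)\in\JJ$.
\end{proof}

\begin{lemma}\label{lm:glue}
Let $b^1,\dots,b^r\in\JJ$, let $K$ be a compact subset of $\{c\in(0,\infty)^r:\sum_j\sqrt{c_j}<1\}$, and let $\varepsilon>0$.
There is a continuous map $A:K\to\JJ$ such that $|A(c)-\sum_jc_jb^j|<\varepsilon$ on $K$.
\end{lemma}

\begin{proof}
We first show that if $(\mu,t)$ is regular and $0<s<t$, then $(\mu_s,t-s)$ is regular.
Let $\tau_s$ be the function $\tau$ associated with $\mu_s$.
By \eqref{eq:biane}, $\tau_s=\tau\circ H_s^{-1}-s$ on $\CC^+$.
This extends to $\RR$ by taking vertical limits, using monotone convergence on the left and continuity on the right.
The right side vanishes on $\{p_s>0\}$, hence on $\operatorname{supp}\mu_s$.
By symmetry, $\tau_s\circ H_s=\tau-s$ on the open set $\{\tau>s\}\subset\CC$, where $H_s$ is holomorphic.
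The chain rule then shows that $\nabla\tau_s\neq0$ on $\{\tau_s=t-s\}=H_s(\Gamma_t)$, as required.
Since $a(\mu_s,t-s)=a(\mu,t)$, we may assume that $b^j=a(\mu^j,t)$ for regular pairs with a common time $t$.

Put $w_j=\sqrt{c_j}$.
Append to the list $n$ copies of $\mu^1$, each with weight $(1-\sum_{j\leq r}w_j)/n$.
The weights now add up to $1$, and $\sum_jw_j^2b^j$ has changed by at most $|b^1|/n$.
Fix $n$ such that this is less than $\varepsilon/2$.
For $X_j\sim\mu^j$ and $L$ large, consider the mixture
\[
\mu=\sum\nolimits_jw_j\,\mathrm{Law}\big(jL+\sqrt{w_j}\,X_j\big).
\]
Its function $\tau$ vanishes on its support.
Near the $j$-th component, use the coordinate $\omega'$ given by $\omega=jL+\sqrt{w_j}\,\omega'$. With a superscript $j$ for objects attached to $\mu^j$,
\[
Q_1(\omega)=Q_1^j(\omega')+o(1),\qquad G(\omega)=\sqrt{w_j}\,\big(G^j(\omega')+o(1)\big)\qquad(L\to\infty).
\]
The error terms come from the other components.
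They are smooth in $(\omega',c)$, and they tend to zero with all their derivatives, uniformly for bounded $\omega'$ and $c\in K$.

For $s$ near $t$, the level set $\Gamma_s$ lies within distance $\sqrt s$ of the support, so it is covered by bounded regions in these coordinates.
By the implicit function theorem, $(\mu,t)$ is regular for large $L$, and the part of $\Gamma_s$ near the $j$-th component is a normal graph over $\Gamma_t^j$.
This graph depends smoothly on $(s,c)$ and converges to $\Gamma_s^j$ with all derivatives, uniformly in $c\in K$.
In \eqref{eq:contour}, each of $V$ and $d(\Re H_s)$ carries a factor $\sqrt{w_j}$.
Thus $a(\mu,t)$ is continuous in $c$ and tends to $\sum_jw_j^2b^j$ uniformly on $K$.
We take $A(c)=a(\mu,t)$ for one large $L$.
\end{proof}

\bigskip
Our last result extends \eqref{eq:GCM} for $m\leq3$ to other kinds of noise, with finite differences in place of derivatives.
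Write $G_\nu$ for the Cauchy transform of $\nu$, and $\Delta_\nu F(\mu)=F(\mu\boxplus\nu)-F(\mu)$.
The relevant condition is that $G_\nu$ be injective on $\CC^+$.
It holds when $\nu$ is freely infinitely divisible \cite{BV93} and when $\nu$ is unimodal (see \cite{FHS20}).
We also consider the free convolution powers $\mu^{\boxplus k}$, for real $k\geq1$.
For these, Shlyakhtenko and Tao \cite{ST22} proved the sharp first-order statement that $\chi(\mu^{\boxplus k})-\frac12\log k$ is nondecreasing.

\begin{theorem}\label{thm:noise}
Let $\mu$ be compactly supported with $\chi(\mu)>-\infty$, and let $1\leq m\leq3$.
\begin{enumerate}
\item[(i)] If $\nu_1,\dots,\nu_m$ are compactly supported laws whose Cauchy transforms are injective on $\CC^+$, then
\[
(-1)^{m-1}\Delta_{\nu_1}\cdots\Delta_{\nu_m}\chi(\mu)\geq0 .
\]
\item[(ii)] Every $m$-th forward difference of $k\mapsto(-1)^{m-1}\chi(\mu^{\boxplus k})$ on $[1,\infty)$ is nonnegative.
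\end{enumerate}
\end{theorem}

\begin{proof}
We use subordination in the following form \cite{BB07}. For each $z\in\CC^+$, the system
\[
G_\mu(z_1)=G_\nu(z_2)=\frac1{z_1+z_2-z}
\]
has a solution $(z_1,z_2)\in(\CC^+)^2$ at which the common value is $G_{\mu\boxplus\nu}(z)$.
The solution is unique. Indeed, $f_\nu(w)=1/G_\nu(w)-w$ has nonnegative imaginary part, and $z_1$ is a fixed point of $w\mapsto z+f_\nu(z+f_\mu(w))$.
This is a self-map of $\CC^+$ other than the identity, so it has at most one fixed point.

Suppose that $G_\nu$ is injective.
For $\zeta$ in the lower half-plane, let $\beta_\nu(\zeta)=\Im\big(1/\zeta-G_\nu^{-1}(\zeta)\big)\geq0$ if $\zeta\in G_\nu(\CC^+)$, and $\beta_\nu(\zeta)=+\infty$ otherwise.
By the above, $z\mapsto z_1$ is a bijection from the solutions of $G_{\mu\boxplus\nu}(z)=\zeta$ onto those solutions of $G_\mu(z_1)=\zeta$ for which $\Im z_1>\beta_\nu(\zeta)$. Moreover $\Im z=\Im z_1-\beta_\nu(\zeta)$.

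For $R\subset\{1,\dots,m\}$, let $\mu_R$ be the free convolution of $\mu$ with the $\nu_j$, $j\in R$.
Iterating, we get in the notation of Lemma~\ref{lm:count} below
\[
n_{\mu_R}(\zeta)=\sum_{z:\,G_\mu(z)=\zeta}\Big(\Im z-\sum_{j\in R}\beta_{\nu_j}(\zeta)\Big)_+^2 .
\]
In particular $n_{\mu_R}\leq n_\mu$, so $\chi(\mu_R)$ is finite by that lemma.
The function $y\mapsto y_+^2$ and its first two derivatives are nondecreasing, so its backward differences of orders $1$, $2$ and $3$ are nonnegative.
Hence $\sum_R(-1)^{|R|}n_{\mu_R}\geq0$ almost everywhere.
Lemma~\ref{lm:count} turns this into $\sum_R(-1)^{|R|}\chi(\mu_R)\leq0$, which is (i).

For (ii), we have $G_{\mu^{\boxplus k}}(z)=G_\mu(z_1)$ for a solution $z_1\in\CC^+$ of $z_1=z+(k-1)f_\mu(z_1)$ \cite{BB04}, and this solution is unique for the same reason as before. Thus
\[
n_{\mu^{\boxplus k}}(\zeta)=\sum_{z:\,G_\mu(z)=\zeta}\big(\Im z-(k-1)\Im f_\mu(z)\big)_+^2,
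\]
and we conclude in the same way.
\end{proof}

The lemma is a Littlewood--Paley identity followed by a change of variables that need not be injective, a device familiar from the theory of composition operators \cite{Sha87}.

\begin{lemma}\label{lm:count}
Let $n_\nu(\zeta)=\sum(\Im z)^2$, where the sum is over all $z\in\CC^+$ with $G_\nu(z)=\zeta$.
If $\mu$ and $\nu$ are compactly supported and $\chi(\mu)>-\infty$, then $n_\mu$ is integrable on $\{|\zeta|>\varepsilon\}$ for every $\varepsilon>0$, and
\[
\chi(\nu)-\chi(\mu)=\frac2\pi\lim_{\varepsilon\to0}\iint_{|\zeta|>\varepsilon}(n_\mu-n_\nu)\ \in[-\infty,\infty).
\]
\end{lemma}

\begin{proof}
Let $\varphi_\nu$ be the characteristic function of $\nu$. Frullani's integral and Plancherel's theorem give
\[
\chi(\nu)=\int_0^\infty\frac{e^{-s}-|\varphi_\nu(s)|^2}s\,ds,
\qquad
\int_\RR|G_\nu'(x+iy)|^2\,dx=2\pi\int_0^\infty s^2|\varphi_\nu(s)|^2e^{-2sy}\,ds .
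\]
At infinity, $1/G_\nu(z)=z+O(1)$ and $y^2|G_\nu'(z)|^2=y^2|z|^{-4}+O(|z|^{-3})$.
Since $\int_0^\infty y^2e^{-2sy}\,dy=1/(4s^3)$, it follows that $y^2|G_\nu'|^2$ is integrable on all bounded subsets of $\CC^+$ if and only if $\chi(\nu)>-\infty$, and that
\[
\iint_{\CC^+}y^2\big(|G_\mu'|^2-|G_\nu'|^2\big)=\frac\pi2\big(\chi(\nu)-\chi(\mu)\big).
\]
By the area formula, $\iint_{|\zeta|>\varepsilon}n_\nu$ is the integral of $y^2|G_\nu'|^2$ over the bounded set $\{|G_\nu|>\varepsilon\}$.
Inside a large fixed half-disc, these sets increase to the whole half-disc as $\varepsilon\to0$.
Outside it, they differ from $\{|z|<1/\varepsilon\}$ by a set of area $O(1/\varepsilon)$, on which the integrand is $O(\varepsilon^2)$.
The same holds for $\mu$, and the lemma follows.
\end{proof}

\begin{remark}
Injectivity cannot be dropped from Theorem~\ref{thm:noise}(i).
Take $\mu=\gamma_\varepsilon$ and $\nu_1=\nu_2=\nu_3=\nu=\frac12(\delta_{-1}+\delta_1)$, and let $\varepsilon\to0$.
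Then $\chi(\mu)=\frac12\log\varepsilon+O(1)$.
The law $\mu\boxplus\nu$ has mass $\frac12$ within distance $2\sqrt\varepsilon$ of each of $\pm1$, so $\chi(\mu\boxplus\nu)\leq\frac14\log\varepsilon+O(1)$.
The remaining terms stay bounded, because $\nu^{\boxplus2}$ and $\nu^{\boxplus3}$ (the arcsine and Kesten--McKay laws) have finite free entropy.
Hence $\Delta_\nu^3\chi(\mu)\leq\frac14\log\varepsilon+O(1)\to-\infty$.
\end{remark}

\begin{thebibliography}{ZFGW26b}

\bibitem[BB04]{BB04}
S.~T. Belinschi and H.~Bercovici. Atoms and regularity for measures in a partially defined free convolution semigroup. \emph{Math. Z.} 248 (2004).

\bibitem[BB07]{BB07}
S.~T. Belinschi and H.~Bercovici. A new approach to subordination results in free probability. \emph{J. Anal. Math.} 101 (2007).

\bibitem[BV93]{BV93}
H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42 (1993).

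\bibitem[Bia97]{Bia97}
P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997).

\bibitem[CG15]{CG15}
F.~Cheng and Y.~Geng. Higher order derivatives in Costa's entropy power inequality. \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem[Cos85]{Cos85}
M.~H.~M. Costa. A new entropy power inequality. \emph{IEEE Trans. Inform. Theory} 31 (1985).

\bibitem[FHS20]{FHS20}
U.~Franz, T.~Hasebe and S.~Schlei{\ss}inger. Monotone increment processes, classical Markov processes, and Loewner chains. \emph{Dissertationes Math.} 552 (2020).

\bibitem[GoS18]{GoS18}
D.~A. Gomes and T.~Seneci. Displacement convexity for first-order mean-field games. \emph{Minimax Theory Appl.} 3 (2018).

\bibitem[GS26]{GS26}
Y.~Gu and M.~Sellke. A counterexample to the Gaussian completely monotone conjecture. arXiv:2605.11656 (2026).

\bibitem[Gui04]{Gui04}
A.~Guionnet. First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models. \emph{Comm. Math. Phys.} 244 (2004).

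\bibitem[Led22]{Led22}
M.~Ledoux. Differentials of entropy and Fisher information along heat flow: a brief review of some conjectures. Manuscript (2022).

\bibitem[McK66]{McK66}
H.~P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \emph{Arch. Rational Mech. Anal.} 21 (1966).

\bibitem[PBM24]{PBM24}
F.~Pourkamali, J.~Barbier and N.~Macris. Matrix inference in growing rank regimes. \emph{IEEE Trans. Inform. Theory} 70 (2024).

\bibitem[Sha87]{Sha87}
J.~H. Shapiro. The essential norm of a composition operator. \emph{Ann. of Math.} 125 (1987).

\bibitem[ST22]{ST22}
D.~Shlyakhtenko and T.~Tao, with an appendix by D.~Jekel. Fractional free convolution powers. \emph{Indiana Univ. Math. J.} 71 (2022).

\bibitem[Tos15]{Tos15}
G.~Toscani. A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI. \emph{Physica A} 432 (2015).

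\bibitem[Voi93]{Voi93}
D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Comm. Math. Phys.} 155 (1993).

\bibitem[Voi98]{Voi98}
D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, V. \emph{Invent. Math.} 132 (1998).

\bibitem[Wan24]{Wan24}
G.~Wang. The entropy power conjecture implies the McKean conjecture. arXiv:2408.07275 (2024).

\bibitem[ZFGW26a]{ZFGW26a}
J.~Zou, L.~Fan, J.~Gao and J.~Wang. A hexagonal counterexample to log-convexity of Fisher information along the heat flow. arXiv:2605.18081 (2026).

\bibitem[ZFGW26b]{ZFGW26b}
J.~Zou, L.~Fan, J.~Gao and J.~Wang. An explicit family of log-concave counterexamples to the Gaussian completely monotone conjecture. arXiv:2608.30275 (2026).

\end{thebibliography}

\end{document}
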